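# SHARP EXPONENTS FOR THE SIZE OF STRONG NEIGHBORHOODS IN THE OPTIMAL CONTROL OF PARABOLIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the optimal control of a semilinear parabolic equation on a smooth bounded connected domain of $\mathbb R^d$, with box constraints, finitely many integral constraints on the final state, and a Hamiltonian that is quadratic and strongly convex in the control. Bayen and Silva proved, under continuity and qualification assumptions, that quadratic growth in the *weak sense* implies quadratic growth in the *strong sense*. We determine how large a strong neighborhood is guaranteed by a weak neighborhood of radius $\varepsilon$, given bounds on the data and on the constant in Robinson's qualification condition. With at most one inequality constraint, the guaranteed radius is of order $\varepsilon$. With two, examples for the linear heat equation show that no positive radius is guaranteed. Suppose, in addition, that the control bounds, the coefficients of the control and the final data are bounded in Hölder spaces of order $\beta$, that the final data are compatible with the boundary condition, and that the coefficient of the control in the equation stays away from zero. Then the guaranteed radius is $\varepsilon^{\kappa+o(1)}$, with an explicit optimal exponent $\kappa>1$. This exponent stops improving at $\beta=2$, where it equals $\min\{(d+7)/4,\,3\}$.

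**Key words.** optimal control, semilinear parabolic equations, strong solutions, quadratic growth, final state constraints, sharp exponents

**AMS subject classifications.** 49K20, 49K40, 35K58

## 1. Introduction

Control problems for nonlinear diffusion equations are usually nonconvex, and so most of their theory concerns local solutions (see the monograph [17]). The strength of a local optimality statement depends on the neighborhood in which it holds. A *weak* local solution is compared with uniformly close controls. A *strong* local solution is compared with all controls whose states are uniformly close to its state. We refer to [14] for these notions in the control of ordinary differential equations.

Quadratic growth in the strong sense was characterized by Bayen, Bonnans, and Silva [1] for elliptic equations and by Bayen and Silva [2] for parabolic equations. Casas and Tröltzsch [6] and Casas and Mateos [4] studied weak and strong solutions of control constrained parabolic problems. Under pointwise state constraints, Casas, Mateos, and Rösch [5] obtained sufficient conditions for local optimality in $L^2$. Our starting point is [2, Theorems 3.7 and 3.14], which rely on the necessary conditions in [16]. For a quadratic Hamiltonian and continuous data, these theorems state that weak and strong quadratic growth are equivalent, even with finitely many qualified constraints on the final state.

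The proofs of these theorems proceed by contradiction and do not compare the two neighborhoods. Quantitative neighborhoods have been derived from coercivity estimates in the numerical verification of local optimality (see, e.g., [15]). To our knowledge, however, no estimate of the strong neighborhood in terms of the weak one is available, nor any example limiting such an estimate.

In this work we determine how far the equivalence can be made quantitative. Fix bounds on the data and on the constant in Robinson's condition. With any number of equality constraints and at most one inequality constraint, the radii of the weak, $L^s$ and strong neighborhoods are comparable, and no continuity is needed (Theorem 3.2). Our main result, Theorem 3.4, shows that a second inequality constraint destroys this conclusion: the strong radius can tend to zero while the weak radius stays bounded below, although each problem satisfies the assumptions of [2]. Under uniform Hölder, compatibility and nondegeneracy assumptions, the strong radius is bounded below by a power of the weak one (Theorem 3.3). The examples show that this power is optimal in every dimension and for every noninteger order of smoothness.

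To obtain the positive results, we replace a control violating the growth condition by the solution of a penalized problem, and we use the regularity given by its optimality system. This idea goes back to Brezis and Nirenberg [3] and, in penalized form, to the selection principle of Cicalese and Leonardi [7]. The difficulty here is that the multiplier of the penalized problem need not be close to the nominal one. With at most one inequality constraint, unique continuation forces it to be close. With two, it can move by a fixed amount while affecting the control only on a very small set.

Section 2 collects facts on linear equations. Section 3 contains the problem and the main results. The penalized problem is studied in section 4, and the main results are proved in section 5.

## 2. Preliminaries

Let $\Omega\subset\mathbb R^d$ be bounded, open and connected, with smooth boundary. Let $T>0$, $Q=\,]0,T[\,\times\Omega$ and $\Sigma=\,]0,T[\,\times\partial\Omega$. We write $\|\cdot\|_s$ for the norm of $L^s(Q)$, $|\cdot|_2$ for that of $L^2(\Omega)$, $e^{t\Delta}$ for the Dirichlet heat semigroup, and $\Pi_I$ for the projection onto an interval $I$. Distances in $\overline Q$ are parabolic, that is, $|t-t'|^{1/2}+|x-x'|$. We also use the norms
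$$\|z\|_*:=\big(\|z\|_2^2+|z(T)|_2^2\big)^{1/2},\qquad [z]:=\Big(\int_0^T|e^{\Delta}z(t)|_2^2\,dt\Big)^{1/2}.$$

Fix $L\ge1$. Unless otherwise indicated, positive constants $c,C$ depend only on $\Omega$, $T$, $L$, the number of constraints and, when it appears, the order $\beta$.

For $\|V\|_\infty\le L$ and bounded $F,z_0$, consider
$$\partial_tz-\Delta z+Vz=F\ \text{ in }Q,\qquad z=0\ \text{ on }\Sigma,\qquad z(0)=z_0. \tag{2.1}$$
The maximum principle and the energy estimate give
$$\|z\|_\infty\le C\Big(\|z_0\|_{L^\infty(\Omega)}+\int_0^T\|F(t)\|_{L^\infty(\Omega)}dt\Big),\qquad \|z\|_*\le C(|z_0|_2+\|F\|_2). \tag{2.2}$$
Let $0<\beta<2$, $\beta\ne1$. If $z_0\in C^\beta(\overline\Omega)$ vanishes on $\partial\Omega$, then
$$\|z\|_{C^{\beta/2,\beta}(\overline Q)}\le C\big(\|z_0\|_{C^\beta(\overline\Omega)}+\|F\|_\infty\big). \tag{2.3}$$
For merely bounded $z_0$, one still has $\|z(T)\|_{C^\beta(\overline\Omega)}\le C(\|z_0\|_{L^\infty(\Omega)}+\|F\|_\infty)$. See [11, Chapter IV] and [13, section 5.1]. After reversing time, all the statements of this section apply to adjoint equations.

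**Lemma 2.1.** *If $z_0=0$, then for every $\eta>0$,*
$$\|z\|_\infty\le\eta\|F\|_\infty+C_\eta\|F\|_2,\qquad \|z\|_*^2\le\eta\|F\|_2^2+C_\eta[z]^2, \tag{2.4}$$
$$[z]\le C\min\{\|z\|_\infty,\|F\|_1\}. \tag{2.5}$$

*Proof.* The $L^s$ theory [11, Chapter IV, Theorem 9.1] gives $\|z\|_\infty\le C\|F\|_{d+2}$, and interpolation yields the first inequality. The norm of $z$ in $L^2(0,T;H^2)\cap H^1(0,T;L^2)$ is at most $C\|F\|_2$. This space embeds compactly in $C([0,T];L^2)$, on which $[\cdot]$ is a continuous norm. Ehrling's lemma gives the second inequality. Finally, (2.5) follows from $\sup_t\|z(t)\|_{L^1(\Omega)}\le C\|F\|_1$ and the boundedness of $e^\Delta:L^1(\Omega)\to L^2(\Omega)$. □

The next lemma uses two uniqueness theorems for strong solutions of (2.1) with $F=0$. If $z$ vanishes to infinite order at $(t_0,x_0)\in Q$, then $z(t_0)=0$ on the connected set $\Omega$ (Escauriaza and Fernández [10]). If $z(t_0)=0$, then $z$ also vanishes at earlier times (Lions and Malgrange [12]). The density point argument is adapted from the elliptic case [9].

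**Lemma 2.2.** *Given $\Lambda,\delta>0$, there exists $s>0$ such that every solution of (2.1) with $F=0$, $\|z\|_\infty\le\Lambda$ and $\|z\|_1\ge1/\Lambda$ satisfies $|\{|z|\le s\}|\le\delta$.*

*Proof.* Otherwise there are such solutions $z_k$, with potentials $V_k$, for which $|\{|z_k|\le1/k\}|>\delta$. By parabolic regularity, along a subsequence $z_k\to z$ locally uniformly in $]0,T]\times\overline\Omega$, and $V_k\to V$ weakly-$*$. The limit is a strong solution for $t>0$. It satisfies $\|z\|_1\ge1/\Lambda$, and its zero set $Z$ has measure at least $\delta$.

Let $(t_0,x_0)\in Q$ be a density point of $Z$ for the parabolic balls $B_r$ centered at that point. Every point of $B_r$ is at distance $o(r)$ from $Z$. The rescaled interior Hölder estimate therefore gives
$$\sup_{B_r}|z|\le o(1)\sup_{B_{3r}}|z|\qquad\text{as }r\downarrow0.$$
By iteration, $z$ vanishes to infinite order at $(t_0,x_0)$. The two theorems above and forward uniqueness imply $z=0$, a contradiction. □

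## 3. The optimal control problem and main results

The state $y=y[u]$ solves
$$\partial_ty-\Delta y+f(t,x,y)=\phi(t,x)u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=y_0. \tag{3.1}$$
Let $n=n_E+n_I$, and define
$$J(u):=\int_Q\Big[\frac{\nu(t,x)}2u^2+\ell(t,x,y[u])\Big]+\int_\Omega\Phi^0(x,y[u](T)),$$
$$G^i(u):=\int_\Omega\Phi^i(x,y[u](T)),\qquad i=1,\dots,n.$$
Set $\mathcal K_0:=\{u\in L^\infty(Q);\ a\le u\le b\}$ and $\mathcal K_1:=\{0\}^{n_E}\times\mathbb R_-^{n_I}$. Our problem is
$$\inf J(u)\quad\text{s.t.}\quad u\in\mathcal K:=\{u\in\mathcal K_0;\ G(u)\in\mathcal K_1\}. \tag{CP}$$
This is problem $(CP_1)$ of [2], with the quadratic Hamiltonian considered there. We give the assumptions in quantitative form.

**(H1)** The functions $a,b,\nu,\phi,y_0$ are measurable and bounded by $L$, with $\nu\ge1/L$ and $b-a\ge1/L$. There is $L_0\le L$ such that, for each $u\in\mathcal K_0$, (3.1) has a weak solution with $\|y[u]\|_\infty\le L_0$. The functions $f,\ell,\Phi^0,\dots,\Phi^n$ are measurable and $C^2$ in $y$. They and their first two $y$-derivatives are bounded by $L$ for $|y|\le L_0+1$.

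Under (H1), $J$ and $G$ are $C^1$ near $\mathcal K_0$ in $L^\infty(Q)$. For $u,u'\in\mathcal K_0$, the difference $y[u']-y[u]$ solves an equation (2.1) with $z_0=0$ and $F=\phi(u'-u)$. We fix $\bar u\in\mathcal K$, write $\bar y=y[\bar u]$, and impose Robinson's condition.

**(H2)** The set $G(\bar u)+DG(\bar u)(\mathcal K_0-\bar u)-\mathcal K_1$ contains the closed ball of radius $1/L$ centered at $0$.

Some results require regularity of a noninteger order $\beta>0$.

**(H3)** The norms of $a,b,\nu,\phi$ in $C^{\beta/2,\beta}(\overline Q)$, and of $\Phi^0_y,\dots,\Phi^n_y$ in $C^\beta(\overline\Omega\times[-L_0,L_0])$, are at most $L$. Moreover, $\Phi^i_y(\cdot,0)=0$ on $\partial\Omega$ for $i=0,\dots,n$, and $|\phi|\ge1/L$.

**Definition 3.1.** *Fix $\alpha\in[0,1/(2L)]$. A* competitor *is a control $u\in\mathcal K$ such that*
$$J_\alpha(u):=J(u)-\frac\alpha2\|u-\bar u\|_2^2<J(\bar u).$$
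*Taking infima over all competitors, we set*
$$R_s:=\inf\|u-\bar u\|_s\quad(1\le s\le\infty),\qquad R_{\rm st}:=\inf\|y[u]-\bar y\|_\infty.$$

Thus $R_\infty$ and $R_{\rm st}$ are the radii of the largest weak and strong neighborhoods in which quadratic growth holds with constant $\alpha$. The value $\alpha=0$ corresponds to local optimality. If there is no competitor, all the radii are infinite. Otherwise $R_\infty\le2L$. None of our constants depends on $\alpha$.

### 3.1. Main result for at most one inequality constraint

**Theorem 3.2.** *Assume (H1)–(H2) and $n_I\le1$. Then, for all $s\in[1,\infty[$,*
$$cR_\infty\le R_{\rm st}\le CR_\infty,\qquad cR_\infty\le R_s\le CR_\infty.$$

This includes problems without state constraints.

### 3.2. Main results for several inequality constraints

Set $\beta_1=\min\{\beta,1\}$, $\beta_2=\min\{\beta,2\}$, and
$$m:=\frac1{\beta_1}+\frac{d+1}{\beta_2},\qquad \kappa_1:=1+\frac m2,\qquad \kappa:=\min\Big\{\kappa_1,\ 1+\frac2{\beta_1}\Big\}. \tag{3.2}$$
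In particular, $\kappa=1+\min\{d+2,4\}/(2\beta)$ for $\beta<1$, and $\kappa=\min\{(d+7)/4,3\}$ for $\beta>2$.

**Theorem 3.3.** *Assume (H1)–(H3), with $n_E,n_I$ arbitrary. If $\beta<2$, then*
$$R_{\rm st}\ge cR_\infty^{\kappa},\qquad R_s\ge cR_\infty^{\kappa_1}\quad(1\le s\le2). \tag{3.3}$$
*If $\beta>2$, these estimates hold with exponents $\kappa+\eta$ and $\kappa_1+\eta$ for every $\eta>0$, with $c$ depending also on $\eta$.*

We call a problem *elementary* if $n_E=0$, $n_I=2$, $\nu=\phi=1$, $\ell=0$, $f$ does not depend on $y$, each $\Phi^i$ is a polynomial of degree at most two in $y$, and both constraints are convex.

**Theorem 3.4.** *Let $\Omega$ and $T$ be given. In each of the following cases there are constants $L,C$ and a family of elementary problems with continuous data and nominal controls $\bar u$, indexed by small $\varepsilon>0$, which satisfy (H1)–(H2) with constant $L$. The stated estimates hold for all $\alpha\in[0,1/(2L)]$.*

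(i) *There is a family with $R_\infty\ge1/C$ and $R_{\rm st}+R_2\le\varepsilon$.*

(ii) *For $0<\beta<1$, there is a family that also satisfies (H3), with*
$$R_\infty\ge\varepsilon,\qquad R_{\rm st}\le C\varepsilon^\kappa,\qquad R_2\le C\varepsilon^{\kappa_1}.$$

(iii) *For noninteger $\beta>1$ and $\eta>0$, there is a family that also satisfies (H3), with*
$$R_\infty\ge\varepsilon,\qquad R_{\rm st}\le C\varepsilon^{\kappa-\eta},\qquad R_2\le C\varepsilon^{\kappa_1-\eta}.$$

Since $R_s\le CR_2$ for $s\le2$, neither exponent in (3.3) can be lowered. Part (i) shows that the restriction $n_I\le1$ in Theorem 3.2 is optimal.

### 3.3. Some remarks and open questions

Each example satisfies the assumptions of [2, Theorem 3.14(a)] (see Remark 5.2). Hence that theorem has no uniform version based only on (H1)–(H2).

For $\beta>2$, the functions $a,b,\Phi^i$ in our examples are bounded in every $C^k$, while the source $f$ is Lipschitz. If $f$ is also required to be bounded in every $C^k$, the construction still gives $R_\infty\ge\varepsilon$ and $R_{\rm st}\le C\varepsilon^{\min\{(d+6)/4,\,2\}}$ (see Remark 5.2). Thus no smoothness assumption of this kind restores the linear estimate.

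The condition $|\phi|\ge1/L$ is used only to obtain the exponent $1+2/\beta_1$. It can therefore be omitted from the estimate for $R_s$, and from the estimate for $R_{\rm st}$ whenever $\kappa=\kappa_1$. This covers $d\le2$ for every $\beta$, and $d\le5$ for $\beta>2$. We do not determine the optimal strong exponent for degenerate $\phi$ in the remaining cases, nor the optimal exponent for $R_s$ when $2<s<\infty$ and $n_I\ge2$.

## 4. A penalized problem and the regularization of competitors

In this section we assume (H1)–(H2) and $0<R_\infty<\infty$. Fix a competitor $u^*$, with state $y^*$, and set
$$\tau:=[y^*-\bar y],\qquad \nu_\alpha:=\nu-\alpha\ge\nu/2.$$
By (2.5),
$$\tau\le C\min\{\|y^*-\bar y\|_\infty,\ \|u^*-\bar u\|_1\}. \tag{4.1}$$
For $M\ge0$, define
$$\mathcal F(u):=J_\alpha(u)+\frac M2\big[y[u]-y^*\big]^2.$$
Given $u\in\mathcal K_0$, with state $y$, and $\lambda\in\mathbb R^n$, let $p$ solve
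$$\begin{aligned}-\partial_tp-\Delta p+f_y(y)p&=\ell_y(y)+Me^{2\Delta}(y-y^*)\ \text{ in }Q,\qquad p=0\ \text{ on }\Sigma,\\ p(T)&=\Phi^0_y(y(T))+\textstyle\sum_{i=1}^n\lambda_i\Phi^i_y(y(T)),\end{aligned} \tag{4.2}$$
and put
$$q:=\bar u-\frac{\nu\bar u+\phi p}{\nu_\alpha}.$$
Since $e^\Delta:L^2(\Omega)\to L^\infty(\Omega)$ is bounded, (2.2) shows that the term containing $M$ contributes at most $CM[y-y^*]$ to $\|p\|_\infty$.

Let $u'\in\mathcal K_0$, $v=u'-u$ and $z=y[u']-y$. Then $\partial_tz-\Delta z+f_y(y)z=\phi v+O(z^2)$. Testing this equation with $p$ and expanding $\ell$ and the $\Phi^i$, we obtain
$$\begin{aligned}(\mathcal F+\lambda\cdot G)(u')-(\mathcal F+\lambda\cdot G)(u)={}&\int_Q\nu_\alpha\Big((u-q)v+\frac{v^2}2\Big)+\frac M2[z]^2\\&+O\big((1+|\lambda|+\|p\|_\infty)\|z\|_*^2\big).\end{aligned} \tag{4.3}$$
The constant in the remainder does not depend on $M$, because the penalty is quadratic in the state.

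For $0<\varepsilon\le2L$, let
$$I_\varepsilon:=[a,b]\cap[\bar u-\varepsilon,\bar u+\varepsilon],\qquad \mathcal K^\varepsilon:=\{u\in\mathcal K;\ \|u-\bar u\|_\infty\le\varepsilon\}.$$
Note that $\mathcal K^{2L}=\mathcal K$.

**Lemma 4.1.** *There are $\delta_0,C_1>0$, independent of $M$ and $\varepsilon$, with the following property. Let $\hat u$, with state $\hat y$, be an $L^\infty$-local minimizer of $\mathcal F$ on $\mathcal K^\varepsilon$. Suppose that $\|\hat u-\bar u\|_2\le\delta_0$ and $M[\hat y-y^*]\le1$. Then there is $\lambda$, normal to $\mathcal K_1$ at $G(\hat u)$, such that the functions $\hat p,\hat q$ associated with $(\hat u,\lambda)$ satisfy*
$$|\lambda|+\|\hat p\|_\infty\le C_1,\qquad \hat u=\Pi_{I_\varepsilon}(\hat q)\ \text{ a.e. in }Q. \tag{4.4}$$

*Proof.* The Fritz John rule [8, Theorem 6.1.1] gives $(\lambda_0,\lambda)\ne0$, with $\lambda_0\ge0$ and $\lambda$ normal to $\mathcal K_1$ at $G(\hat u)$, such that
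$$\big(\lambda_0D\mathcal F(\hat u)+\lambda\cdot DG(\hat u)\big)(u-\hat u)\ge0\quad\text{whenever }u\in I_\varepsilon\text{ a.e.} \tag{4.5}$$
Suppose $\lambda\ne0$. By (H2), there are $\tilde u\in\mathcal K_0$ and $\tilde k\in\mathcal K_1$ with
$$G(\bar u)+DG(\bar u)(\tilde u-\bar u)=\tilde k-\frac{\lambda}{L|\lambda|}.$$
Set $\theta=\varepsilon/(2L)$, $u=\bar u+\theta(\tilde u-\bar u)$ and $k=(1-\theta)G(\bar u)+\theta\tilde k\in\mathcal K_1$. By (2.2), applied to the state and adjoint equations, $DG$ is Lipschitz on $\mathcal K_0$ for the $L^2$ norms. Both $u$ and $\hat u$ take values in $I_\varepsilon$, so
$$G(\hat u)+DG(\hat u)(u-\hat u)=k-\frac{\theta\lambda}{L|\lambda|}+O(\varepsilon\delta_0).$$
Moreover, $\lambda\cdot(k-G(\hat u))\le0$ and $|D\mathcal F(\hat u)(u-\hat u)|\le C\varepsilon$. Thus (4.5) gives
$$\frac{|\lambda|}{2L^2}\le C\lambda_0+C\delta_0|\lambda|.$$
For small $\delta_0$ we obtain $|\lambda|\le C\lambda_0$, which also holds if $\lambda=0$. We may therefore normalize $\lambda_0=1$. Now (4.4) follows from (2.2) and (4.5). □

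Write $p_\lambda,q_\lambda$ for the functions associated with $(\bar u,\lambda)$ when $M=0$. For $\varepsilon<R_\infty$, the control $\bar u$ minimizes $J_\alpha$ on $\mathcal K^\varepsilon$. Lemma 4.1 gives a multiplier $\bar\lambda$. The additional bounds are inactive at $\bar u$, so $\bar u=\Pi_{[a,b]}(q_{\bar\lambda})$. Define
$$w_\lambda:=\Pi_{[a,b]}(-\phi p_\lambda/\nu)-\bar u.$$
Since $q_\lambda-\bar u=(\nu/\nu_\alpha)(-\phi p_\lambda/\nu-\bar u)$ and $1\le\nu/\nu_\alpha\le2$,
$$|w_\lambda|\le|\Pi_{[a,b]}(q_\lambda)-\bar u|\le2|w_\lambda|. \tag{4.6}$$
In particular, $w_{\bar\lambda}=0$.

By (2.4) and (4.3), there is $C_0$, independent of $M$, such that
$$\mathcal F(u')-\mathcal F(u)\ge\int_Q\Big(\nu_\alpha(u-q)v+\frac{v^2}{8L}\Big)+\Big(\frac M2-C_0\Big)[z]^2 \tag{4.7}$$
whenever $u,u'\in\mathcal K$, $\lambda$ is normal to $\mathcal K_1$ at $G(u)$, and $|\lambda|+\|p\|_\infty\le C_1$. Applying this at $(\bar u,\bar\lambda)$ with $M=0$, we find
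$$J_\alpha(u)-J(\bar u)\ge\frac1{8L}\|u-\bar u\|_2^2-C_0\big[y[u]-\bar y\big]^2\qquad\forall u\in\mathcal K. \tag{4.8}$$
It follows that $\tau>0$. From now on, $M:=72C_0$.

**Proposition 4.2.** *There is a constant $\tau_0>0$ with the following property. Suppose that $\tau\le\tau_0$, and that either $\varepsilon=2L$ or $0<\varepsilon<R_\infty$. Then there are $\hat u\in\mathcal K^\varepsilon$ and $\lambda$ satisfying the conclusions of Lemma 4.1 and, for every $\eta>0$,*
$$\|\hat u-\bar u\|_2+\|\hat p-p_\lambda\|_2\le C\tau,\qquad \|\hat q-q_\lambda\|_\infty\le\eta\|\hat u-\bar u\|_\infty+C_\eta\tau. \tag{4.9}$$

(i) *If $\varepsilon=2L$, then*
$$[\hat y-\bar y]\ge\tau/2,\qquad \|w_\lambda\|_2\le C\tau,\qquad R_\infty\le4\|w_\lambda\|_\infty+C\tau. \tag{4.10}$$

(ii) *If $\varepsilon<R_\infty$, then*
$$\int_Q\Big(\nu_\alpha(\hat q-\hat u)(\hat u-u^*)+\frac1{8L}(\hat u-u^*)^2\Big)<0. \tag{4.11}$$

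*Proof.* Let $\hat u$ minimize $\mathcal F$ on $\{u\in\mathcal K^\varepsilon;\ [y[u]-y^*]\le2\tau\}$. This set contains $\bar u$. A minimizer exists because $\nu_\alpha>0$ and weak-$*$ convergence in $\mathcal K_0$ implies uniform convergence of the states. We have
$$\mathcal F(\hat u)\le\mathcal F(\bar u)=J(\bar u)+\frac M2\tau^2,\qquad [\hat y-\bar y]\le3\tau.$$
Hence (4.8) gives $\|\hat u-\bar u\|_2\le C\tau$.

If $\varepsilon<R_\infty$, then $J_\alpha(\hat u)\ge J(\bar u)$, and so $[\hat y-y^*]\le\tau$. If $\varepsilon=2L$, then $\mathcal F(\hat u)\le\mathcal F(u^*)<J(\bar u)$. In that case $\hat u$ is a competitor, and (4.8) gives $\frac M2[\hat y-y^*]^2\le9C_0\tau^2$, that is, $[\hat y-y^*]\le\tau/2$.

In both cases the auxiliary constraint is inactive, and Lemma 4.1 applies if $\tau_0$ is small. The difference $\hat p-p_\lambda$ solves an adjoint equation with source $O(|\hat y-\bar y|)+Me^{2\Delta}(\hat y-y^*)$ and final value $O(|\hat y(T)-\bar y(T)|)$. Estimates (2.2) and (2.4) give (4.9).

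In case (i), the first inequality in (4.10) follows from the triangle inequality. Moreover,
$$|\hat u-\Pi_{[a,b]}(q_\lambda)|\le|\hat q-q_\lambda|,\qquad R_\infty\le\|\hat u-\bar u\|_\infty.$$
The other two inequalities follow from (4.6) and from (4.9) with $\eta=1/2$. In case (ii), we have $\mathcal F(u^*)<J(\bar u)\le\mathcal F(\hat u)$, and (4.7) with $(u,u')=(\hat u,u^*)$ gives (4.11). □

## 5. Proofs of the main results

### 5.1. Proofs of the estimates for the radii

For the lower bounds we may assume $0<R_\infty<\infty$. We keep the notation of section 4.

*Proof of Theorem 3.2.* The upper bounds follow from (2.2) and Hölder's inequality. By (4.1), it remains to prove $R_\infty\le C\tau$ for every competitor. Since $R_\infty\le2L$, we may assume that $\tau$ is smaller than a fixed constant. Take $\hat u,\lambda$ from Proposition 4.2(i). We have $\|w_\lambda\|_\infty\le C|\lambda-\bar\lambda|$, so by (4.10) it suffices to prove
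$$\rho:=|\lambda-\bar\lambda|\le C\tau.$$
Assume $\rho>0$, and set $v=\hat u-\bar u$ and $\pi=p_\lambda-p_{\bar\lambda}$. The function $\pi$ solves a homogeneous adjoint equation, and $\|\pi\|_\infty\le C\rho$. For every bounded $v'$,
$$\int_Q\phi\pi v'=(\lambda-\bar\lambda)\cdot DG(\bar u)v'. \tag{5.1}$$

*Step 1.* We show that $\|\pi\|_1\ge c\rho$. Since $n_I\le1$, one of the vectors $\xi=\pm(\lambda-\bar\lambda)/\rho$ satisfies $\xi\cdot k\le0$ for all $k\in\mathcal K_1$. By (H2), there is $\tilde u\in\mathcal K_0$ with
$$\xi\cdot\big(G(\bar u)+DG(\bar u)(\tilde u-\bar u)\big)\le-1/L.$$
If $\xi$ has a nonzero inequality component, the corresponding constraint is active at $\bar u$ or at $\hat u$. Thus in all cases $|\xi\cdot G(\bar u)|\le C\tau\le1/(2L)$. The claim follows from (5.1).

*Step 2.* By (5.1), (4.9) and the monotonicity of the normal cone,
$$\int_Q\phi\pi v=(\lambda-\bar\lambda)\cdot(G(\hat u)-G(\bar u))+O(\tau^2)\ge-C\tau^2.$$
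The monotonicity of $\Pi_{[a,b]}$ gives $\phi(\hat p-p_{\bar\lambda})v\le0$ a.e. Since $\hat p-p_{\bar\lambda}=\pi+(\hat p-p_\lambda)$, these two facts and (4.9) imply
$$\int_Q|\pi|\,|\phi v|\le C\tau^2.$$
On the other hand, (2.5) and (4.10) give $\|\phi v\|_1\ge c\tau$. Splitting $Q$ according to the size of $\pi$, we obtain, for every $s>0$,
$$c\tau\le\|\phi v\|_1\le C\tau\,|\{|\pi|\le s\rho\}|^{1/2}+\frac{C\tau^2}{s\rho}.$$
By Step 1, Lemma 2.2 applies to $\pi/\rho$. It provides a constant $s$ for which the first term on the right is at most $c\tau/2$. Hence $\rho\le C\tau$. □

*Proof of Theorem 3.3.* Assume $\beta<2$. The case $\beta>2$ follows by applying the argument with an order smaller than, and close to, $2$. By (H3) and (2.3), the functions $p_\lambda$ with $|\lambda|\le C_1$ are bounded in $C^{\beta/2,\beta}(\overline Q)$. Therefore so are
$$A:=-\phi p_\lambda/\nu,\qquad B:=-\phi p_{\bar\lambda}/\nu.$$
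It follows that $\bar u=\Pi_{[a,b]}(B)$, $q_\lambda$ and $w_\lambda=\Pi_{[a,b]}(A)-\Pi_{[a,b]}(B)$ are uniformly $\beta_1$-Hölder for the parabolic distance. Also, $w_\lambda=0$ on $\Sigma$.

*Step 1.* Suppose $\sigma:=\|w_\lambda\|_\infty=|w_\lambda(t_0,x_0)|>0$. Note that $\sigma\le2L$. We claim that
$$|\{|w_\lambda|\ge c\sigma\}|\ge c\sigma^m. \tag{5.2}$$
For $\beta<1$, this follows from Hölder continuity, since $m=(d+2)/\beta$.

Let $1<\beta<2$. Then $\operatorname{dist}(x_0,\partial\Omega)\ge c\sigma$. For a small constant $\theta$, let $Z\subset\mathbb R^d$ be the cylinder centered at $0$ with half-height $\theta\sigma$ and radius $(\theta\sigma)^{1/\beta}$, whose axis is parallel to the normal at a boundary point nearest to $x_0$. Since $(\theta\sigma)^{1/\beta}\le\sqrt{\theta\sigma}$, the uniform interior ball condition gives $x_0+2Z\subset\Omega$. Let $I\subset[0,T]$ be an interval of length $(\theta\sigma)^{2/\beta}$ containing $t_0$. On $I\times(x_0+2Z)$, each of $A,B,a,b$ differs by at most $C\theta\sigma$ from its first order Taylor polynomial in $x$ at $(t_0,x_0)$.

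Exchanging $A$ and $B$ if necessary, we have at $(t_0,x_0)$
$$A-B\ge\sigma,\qquad A-a\ge\sigma,\qquad b-B\ge\sigma,\qquad (A-a)+(b-B)\ge1/L.$$
By the symmetry $(A,B,a,b)\mapsto(-B,-A,-b,-a)$, we may assume that $b-B\ge1/(2L)$ at this point. Then $b-B\ge1/(4L)$ on $I\times(x_0+2Z)$ for small $\theta$.

Let $t\in I$ and $\xi\in Z$. Replacing $\xi$ by $-\xi$ if necessary, assume $\nabla(A-a)(t_0,x_0)\cdot\xi\ge0$. For small $\theta$, we have $A-a\ge\sigma/2$ at both $(t,x_0+\xi)$ and $(t,x_0+2\xi)$, and
$$2(A-B)(t,x_0+\xi)-(A-B)(t,x_0+2\xi)\ge3\sigma/4.$$
Hence $|A-B|\ge\sigma/4$ at one of these two points. If $A>B$ there, then
$$|w_\lambda|=\min\{A,b\}-\max\{B,a\}\ge\min\{\sigma/4,1/(4L)\}\ge c\sigma.$$
If $A<B$ there, then $a<A<B<b$ and $|w_\lambda|\ge\sigma/4$.

Consequently, if $\Gamma_t=\{\xi\in2Z;\ |w_\lambda(t,x_0+\xi)|\ge c\sigma\}$, the four sets $\pm\Gamma_t$ and $\pm\frac12\Gamma_t$ cover $Z$. Thus $|\Gamma_t|\ge|Z|/4$. Since $|I|\,|Z|\ge c\sigma^{1+(d+1)/\beta}$, (5.2) follows.

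By (5.2), $\|w_\lambda\|_2\ge c\|w_\lambda\|_\infty^{\kappa_1}$. Now (4.10) gives $R_\infty\le C\tau^{1/\kappa_1}$ for $\tau\le\tau_0$, and this inequality is trivial for $\tau>\tau_0$. By (4.1),
$$\min\{R_{\rm st},R_1\}\ge cR_\infty^{\kappa_1}. \tag{5.3}$$
Since $R_1\le CR_s$, this proves the assertion on $R_s$.

*Step 2.* It remains to prove $R_{\rm st}\ge cR_\infty^{1+2/\beta_1}$. Set $\varepsilon=R_\infty/2$ and $r=(\theta\varepsilon)^{1/\beta_1}$. We shall choose a small constant $\theta$, and then a small constant $\delta$. Suppose that a competitor satisfies
$$\|y^*-\bar y\|_\infty\le\delta\varepsilon r^2. \tag{5.4}$$
Then $\tau\le C\delta\varepsilon\le\tau_0$. Take $\hat u,\lambda$ from Proposition 4.2(ii). By (4.9) with $\eta=\theta$, we have $\|\hat q-q_\lambda\|_\infty\le2\theta\varepsilon$ for small $\delta$. Put
$$U:=\hat u-u^*,\qquad \Theta:=\nu_\alpha(\hat q-\hat u).$$
By (4.4) and Hölder continuity, the essential oscillations of $\hat u-\bar u$ and $\Theta/|\phi|$ on sets of diameter $O(r)$ are at most $C\theta\varepsilon$.

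Take a smooth partition of unity on $\overline Q$, built on a grid with space step $r$ and time step comparable to $r^2$, having $0$ and $T$ among its time nodes. Its members $\chi\ge0$ have supports of diameter at most $Cr$ and satisfy $|\partial_t\chi|+|\Delta\chi|\le Cr^{-2}$. If the support does not meet $\overline\Sigma$, then $\int_Q\chi\ge cr^{d+2}$. We shall show that each member satisfies
$$\int_Q\chi\Big(\Theta U+\frac{U^2}{8L}\Big)\ge0. \tag{5.5}$$

If $|\hat u-\bar u|<\varepsilon$ a.e. on the support, then $\hat u=\Pi_{[a,b]}(\hat q)$ there. Hence $\Theta U\ge0$, and (5.5) holds. This covers all supports meeting $\overline\Sigma$. Indeed, $q_\lambda=q_{\bar\lambda}$ on $\Sigma$, so on such a support $|\hat u-\bar u|\le|\hat q-q_{\bar\lambda}|\le C\theta\varepsilon$.

Otherwise, by symmetry, suppose that $\hat u-\bar u=\varepsilon$ on a subset of the support of positive measure. Then $\hat u-\bar u\ge\varepsilon/2$ a.e. on the support, and (4.4) gives $\Theta\ge0$ there. Testing the equation for $y^*-\bar y$ with $\chi$ and using (5.4), we get
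$$\Big|\int_Q\chi\phi(u^*-\bar u)\Big|\le Cr^d\|y^*-\bar y\|_\infty\le C\delta\varepsilon\int_Q\chi.$$
Since $\phi$ has constant sign, for small $\delta$ this implies
$$\int_Q\chi|\phi|U\ge\frac{\varepsilon}{4L}\int_Q\chi. \tag{5.6}$$
By (5.6) and the Cauchy–Schwarz inequality,
$$\int_Q\chi U^2\ge\frac{\big(\int_Q\chi|U|\big)^2}{\int_Q\chi}\ge\frac{\varepsilon}{4L^2}\int_Q\chi|U|.$$
On the support, $\Theta=k|\phi|+O(\theta\varepsilon)$ for some number $k\ge0$. Using (5.6) again,
$$\int_Q\chi\Theta U\ge-C\theta\varepsilon\int_Q\chi|U|.$$
These two inequalities give (5.5) when $\theta$ is small.

Summing (5.5) contradicts (4.11). Thus no competitor satisfies (5.4), and $R_{\rm st}\ge cR_\infty^{1+2/\beta_1}$. Together with (5.3), this completes the proof. □

### 5.2. Construction of the examples

In the examples, the cost has a direction of negative curvature. A small first order cost prevents short steps in this direction from being profitable, and the second constraint penalizes longer steps. That constraint can be relaxed cheaply by acting on a small set $D$ near the final time, but a useful relaxation requires a control of sufficiently large amplitude on $D$.

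Let $(\mu_j,\psi_j)$ be the Dirichlet eigenpairs of $-\Delta$, with $|\psi_j|_2=1$ and $\psi_1>0$. Let $z[v]$ solve (2.1) with $V=0$, $F=v$ and $z_0=0$. Put
$$Y(v):=|z[v](T)|_2,\qquad E(v):=\int_\Omega\psi_2\,z[v](T).$$
Duhamel's formula gives, for $0<\theta<T$,
$$Y(v)\le\sqrt\theta\,\|v\|_2+C_\theta\int_0^{T-\theta}\!\!\int_\Omega|v|. \tag{5.7}$$
Choose bounded nonnegative functions $v_0,v_+,v_-$, supported in $\{t\le T/2\}$, such that
$$z[v_0](T)=\psi_1,\qquad E(v_\pm)=\pm1.$$
Suitable multiples of $\mathbb 1_{\{t\le T/2\}}\psi_1$ and $\mathbb 1_{\{t\le T/2\}}\psi_2^\pm$ have these properties. Fix
$$\gamma:=4\|v_0\|_2^2,\qquad \theta_0:=\min\{1/(4\gamma),T/4\}.$$

Given $N\ge1$ and continuous functions $a$ on $\overline Q$ and $g$ on $\overline\Omega$, both bounded by $N$, consider the elementary problem with
$$\begin{gathered}b=N+1,\qquad y_0=0,\qquad f=\bar u=a^+,\\ \Phi^0=\psi_2y-\gamma y^2,\qquad \Phi^1=-\psi_2y,\qquad \Phi^2=-(\psi_2+g)y+2\gamma y^2.\end{gathered} \tag{5.8}$$
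Write $u=\bar u+v$ and $p(t)=e^{(T-t)\Delta}g$. Then $y[u]=z[v]$,
$$J(u)-J(\bar u)=\int_Q\bar uv+\frac12\|v\|_2^2+E(v)-\gamma Y(v)^2, \tag{5.9}$$
and the two state constraints read
$$E(v)\ge\max\Big\{0,\ 2\gamma Y(v)^2-\int_Qpv\Big\}. \tag{5.10}$$

**Lemma 5.1.** *There are positive constants $\delta,\delta_1,c,C,L$, depending only on $\Omega,T,N$, with the following property. Let $0<\sigma\le1$, and let $D\subset\widetilde D\subset Q\cap\{t>T-\theta_0\}$ be measurable, with $0<|D|\le\delta_1$ and $|\widetilde D|\le N|D|$. Set $h:=\delta\sigma|D|^{1/2}$, and suppose that*

(a) *$a=h$ for $t\le T/2$;*

(b) *$|p|\le N\sigma$ in $\widetilde D$, and $a\ge|p|+h/2$ in $Q\setminus\widetilde D$;*

(c) *$p\ge\sigma$ and $a\le\sigma/8$ in $D$.*

*Then (5.8) satisfies (H1)–(H2) with constant $L$, and for all $\alpha\in[0,1/(2L)]$,*
$$R_\infty\ge c\sigma,\qquad R_2\le C\sigma|D|^{1/2},\qquad R_{\rm st}\le C\sigma\big(|D|^{1/2}+\|z[\mathbb 1_D]\|_\infty\big). \tag{5.11}$$

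*Proof.* Assumption (H1) is clear. By (a) and (b), $|p|\le h/2$ for $t\le T/2$. Thus, for small $\delta_1$, both components of
$$DG(\bar u)v_+=\Big(-1,\ -1-\int_Qpv_+\Big)$$
are at most $-1/2$. Since $G(\bar u)=0$ and $\bar u+v_+/\|v_+\|_\infty\in\mathcal K_0$, (H2) holds with a uniform constant.

*Step 1: a competitor.* Let $w=\frac\sigma8\mathbb 1_D$ and $W=\int_Qpw$. By (b) and (c),
$$\frac{\sigma^2|D|}8\le W\le\frac{N\sigma^2|D|}8,\qquad \int_Q\bar uw+\frac12\|w\|_2^2\le\frac3{16}W.$$
Choose a nonnegative multiple $w'$ of $v_+$ or $v_-$ such that $E(w+w')=0$. Then $\|w'\|_\infty\le C\sigma|D|$. Since $\theta$ in (5.7) is arbitrary, $Y(w+w')=o(\sqrt W)$ as $|D|\to0$, uniformly in the other data. By the intermediate value theorem there is
$$s=(1+o(1))\sqrt{W/(2\gamma)}$$
such that $v:=sv_0+w'+w$ satisfies $2\gamma Y(v)^2=W$.

We have $E(v)=0$, and $\int_Qpv$ differs from $W$ by
$$\Big|\int_Qp(sv_0+w')\Big|\le Ch\sigma|D|^{1/2}\le C\delta W.$$
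To absorb this error, decrease $s$ so that $2\gamma Y(v)^2=\frac78W$ instead. Then $s=(1+o(1))\sqrt{7W/(16\gamma)}$, and the last estimate remains valid. For small $\delta$, (5.10) holds. For small $|D|$ we also have $0\le v\le1$, so $\bar u+v\in\mathcal K$.

The supports of $w$ and $sv_0+w'$ are disjoint. By (a), (5.9) and the choice of $\gamma$,
$$J(\bar u+v)-J(\bar u)\le\Big(\frac3{16}+\frac1{16}+C\delta+o(1)-\frac7{16}\Big)W.$$
Fix $\delta$ and $\delta_1$ so that the right-hand side is negative. Then $\bar u+v$ is a competitor for every $\alpha\ge0$. Since $\|sv_0+w'\|_\infty\le C\sigma|D|^{1/2}$, the two upper bounds in (5.11) follow.

*Step 2: weak quadratic growth.* Let $\bar u+v\in\mathcal K$ with $\|v\|_\infty\le c\sigma$, and write $Y=Y(v)$. The box constraints give $\bar uv\ge0$ in $Q$, and (b) gives
$$\bar uv\ge(|p|+h/2)|v|\quad\text{in }Q\setminus\widetilde D. \tag{5.12}$$
Consequently,
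$$\int_Qpv\le\int_Q\bar uv+cN^2\sigma^2|D|.$$
If $\gamma Y^2\ge cN^2\sigma^2|D|$, then (5.9) and the second constraint in (5.10) yield $J(\bar u+v)-J(\bar u)\ge\frac12\|v\|_2^2$.

Otherwise, $Y\le N\sqrt{c/\gamma}\;h/\delta$. Multiply (5.7), with $\theta=\theta_0$, by $Y$ and use Young's inequality. For small $c$, (5.12) then gives
$$\gamma Y^2\le\frac14\|v\|_2^2+2\gamma C_{\theta_0}Y\int_{Q\setminus\widetilde D}|v|\le\frac14\|v\|_2^2+\int_Q\bar uv.$$
Since $E(v)\ge0$, (5.9) yields $J(\bar u+v)-J(\bar u)\ge\frac14\|v\|_2^2$. As $\alpha\le1/2$, in neither case is $\bar u+v$ a competitor. □

*Proof of Theorem 3.4.* Let $r\downarrow0$ be a parameter, and let $j$ be the first index with $\mu_j\ge|\log r|^2$. Weyl's law gives $\mu_j\le C|\log r|^2$. By elliptic regularity, for every $k$,
$$\|\psi_j\|_{C^k(\overline\Omega)}\le C_k|\log r|^{C_k},\qquad e^{-\mu_jT/4}=o(r^k). \tag{5.13}$$
Fix a smooth function $\zeta:[0,T]\to[0,1]$, equal to $0$ on $[0,T/2]$ and to $1$ on $[3T/4,T]$. For a point $x_0\in\overline\Omega$ to be chosen, set
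$$\varrho(t,x):=(T-t+|x-x_0|^2)^{1/2}.$$
For $0<\beta<2$, $\beta\ne1$, the function $\varrho^\beta$ is parabolically homogeneous of degree $\beta$ and smooth away from $(T,x_0)$. It is therefore bounded in $C^{\beta/2,\beta}(\overline Q)$, uniformly in $x_0$. The function $\varrho^2$ is a polynomial.

In each construction below, $N$ can be chosen independently of small $r$ and of $h\in\,]0,1]$, and the sets $D,\widetilde D$ do not depend on $h$. We then take $h$ as in Lemma 5.1. Condition (a) holds by the choice of $\zeta$.

*Step 1: proof of* (i) *and* (ii). Let $x_0$ maximize $|\psi_j|$, so that $|\psi_j(x_0)|\ge|\Omega|^{-1/2}$. Choose
$$\sigma=1,\quad a_0=\min\{2,\varrho/(16r)\}\quad\text{for (i)},\qquad\qquad \sigma=16r^\beta,\quad a_0=\varrho^\beta\quad\text{for (ii)}.$$
In both cases set
$$a=h+\zeta a_0,\qquad g=\frac{2\sigma\psi_j}{\psi_j(x_0)},\qquad D=Q\cap\{\varrho\le r\},\qquad \widetilde D=Q\cap\{a_0<2\sigma\}.$$
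Both sets have measure comparable to $r^{d+2}$. We have $p=e^{-\mu_j(T-t)}g$, so $|p|\le2\sigma$. By (5.13), $p=2\sigma(1+o(1))$ in $D$, and $|p|\le h/2$ for $t\le3T/4$. Moreover, $a\ge h$ everywhere, $a\le h+\sigma/16$ in $D$, and $a\ge h+2\sigma$ outside $\widetilde D$ when $t\ge3T/4$. Hence (b) and (c) hold for small $r$.

Since $D\subset\{t\ge T-r^2\}$, the maximum principle gives $\|z[\mathbb 1_D]\|_\infty\le r^2$. Lemma 5.1 yields
$$R_\infty\ge c\sigma,\qquad R_2\le C\sigma r^{(d+2)/2},\qquad R_{\rm st}\le C\sigma\big(r^{(d+2)/2}+r^2\big). \tag{5.14}$$
This proves (i). In case (ii), $g$ vanishes on $\partial\Omega$ and tends to zero in every $C^k$. Thus (H3) holds uniformly after increasing $L$. Taking $\varepsilon=c\sigma$ in (5.14) proves (ii).

*Step 2: proof of* (iii). We now place $D$ in a thin strip along the boundary. Set $l=r^{\beta_2}$, so that $l=o(r)$, and put
$$\eta'=\eta/\kappa_1,\qquad \sigma=l^{1+\eta'}.$$
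With $\mathbf n$ the outer normal, Rellich's identity reads
$$2\mu_j=\int_{\partial\Omega}|\nabla\psi_j|^2\,x\cdot\mathbf n.$$
It provides $x_0\in\partial\Omega$ with $|\nabla\psi_j(x_0)|\ge c$. By Hopf's lemma, $\psi_1$ is comparable to the distance to $\partial\Omega$, and $|\nabla\psi_1|\ge c$ near $\partial\Omega$. Hence $\omega:=\psi_j/\psi_1$ extends to $\overline\Omega$, with $\|\omega\|_{C^1}\le C\|\psi_j\|_{C^2}$ and $|\omega(x_0)|\ge c$. Define
$$a=h+\zeta\,(\psi_1+\varrho^{\beta_2}-l),\qquad g=\frac{8l^{\eta'}\psi_j}{\omega(x_0)},$$
$$D=Q\cap\{l/4\le\psi_1\le l/2,\ \varrho^{\beta_2}\le l/2\},\qquad \widetilde D=Q\cap\{\psi_1<2l,\ \varrho^{\beta_2}<l\}.$$
Both sets have measure comparable to $r^2\,r^{d-1}\,l=l^m$. By (5.13), $g\to0$ in every $C^k$, so (H3) holds uniformly after increasing $L$. The same estimates give, for small $r$,
$$|p|\le\psi_1/2\ \text{ in }Q,\qquad |p|\le h/2\ \text{ for }t\le3T/4,\qquad p=8l^{\eta'}(1+o(1))\psi_1\ \text{ in }\widetilde D.$$
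Thus $|p|\le17\sigma$ in $\widetilde D$, while $p\ge\sigma$ and $a\le h\le\sigma/8$ in $D$. For $t\le3T/4$ we have $\varrho^{\beta_2}\ge l$, and so $a\ge h$. For $t\ge3T/4$ and outside $\widetilde D$, we have $\psi_1/2+\varrho^{\beta_2}\ge l$, and so $a\ge h+|p|$. This proves (b) and (c).

To estimate the state, consider the barrier
$$\Psi(x):=\int_0^{\psi_1(x)}(l-s)^+\,ds.$$
It satisfies $0\le\Psi\le l^2/2$ and
$$-\Delta\Psi=\mu_1\psi_1(l-\psi_1)^++|\nabla\psi_1|^2\mathbb 1_{\{\psi_1<l\}}\ge c\,\mathbb 1_{\{\psi_1<l\}}.$$
By comparison, $\|z[\mathbb 1_D]\|_\infty\le Cl^2$. Since $\sigma\le l$, Lemma 5.1 gives
$$R_\infty\ge cl^{1+\eta'},\qquad R_2\le Cl^{\kappa_1},\qquad R_{\rm st}\le C(l^{\kappa_1}+l^3)\le Cl^\kappa.$$
Taking $\varepsilon=cl^{1+\eta'}$ proves (iii). □

*Remark 5.2.* In (5.8), every direction $v$ tangent to $\mathcal K$ at $\bar u$ satisfies $E(v)\ge0$ and $\bar uv\ge0$. If also $DJ(\bar u)v=0$, then $v=0$ a.e. on $\{a>0\}$. The set $\{a=0\}$ is empty in Step 1 of the last proof. In Step 2 it is a null set, because $\partial_ta<0$ there. Thus critical directions vanish on the active set, which is the additional condition in [2, Theorem 3.14(a)].

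The construction for (ii) also works with $\beta=2$. In that case $f=a>0$, and all the data are bounded in every $C^k$ on bounded sets. Estimate (5.14) then gives the exponent $\min\{(d+6)/4,2\}$ stated in section 3.3.

## REFERENCES

[1] T. Bayen, J. F. Bonnans, and F. J. Silva, *Characterization of local quadratic growth for strong minima in the optimal control of semi-linear elliptic equations*, Trans. Amer. Math. Soc., 366 (2014), pp. 2063–2087.

[2] T. Bayen and F. J. Silva, *Second order analysis for strong solutions in the optimal control of parabolic equations*, SIAM J. Control Optim., 54 (2016), DOI 10.1137/141000415.

[3] H. Brezis and L. Nirenberg, *$H^1$ versus $C^1$ local minimizers*, C. R. Acad. Sci. Paris Sér. I Math., 317 (1993), pp. 465–472.

[4] E. Casas and M. Mateos, *Critical cones for sufficient second order conditions in PDE constrained optimization*, SIAM J. Optim., 30 (2020), pp. 585–603.

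[5] E. Casas, M. Mateos, and A. Rösch, *New second order sufficient optimality conditions for state constrained parabolic control problems*, arXiv:2401.17621, 2024.

[6] E. Casas and F. Tröltzsch, *Second-order optimality conditions for weak and strong local solutions of parabolic optimal control problems*, Vietnam J. Math., 44 (2016), pp. 181–202.

[7] M. Cicalese and G. P. Leonardi, *A selection principle for the sharp quantitative isoperimetric inequality*, Arch. Ration. Mech. Anal., 206 (2012), pp. 617–643.

[8] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[9] D. G. de Figueiredo and J.-P. Gossez, *Strict monotonicity of eigenvalues and unique continuation*, Comm. Partial Differential Equations, 17 (1992), pp. 339–346.

[10] L. Escauriaza and F. J. Fernández, *Unique continuation for parabolic operators*, Ark. Mat., 41 (2003), pp. 35–60.

[11] O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'ceva, *Linear and Quasilinear Equations of Parabolic Type*, Transl. Math. Monogr. 23, AMS, Providence, RI, 1968.

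[12] J.-L. Lions and B. Malgrange, *Sur l'unicité rétrograde dans les problèmes mixtes paraboliques*, Math. Scand., 8 (1960), pp. 277–286.

[13] A. Lunardi, *Analytic Semigroups and Optimal Regularity in Parabolic Problems*, Birkhäuser, Basel, 1995.

[14] A. A. Milyutin and N. P. Osmolovskii, *Calculus of Variations and Optimal Control*, Transl. Math. Monogr. 180, AMS, Providence, RI, 1998.

[15] A. Rösch and D. Wachsmuth, *Numerical verification of optimality conditions*, SIAM J. Control Optim., 47 (2008), pp. 2557–2581.

[16] F. J. Silva, *Second order analysis for the optimal control of parabolic equations under control and final state constraints*, Set-Valued Var. Anal., 24 (2016), pp. 57–81.

[17] F. Tröltzsch, *Optimal Control of Partial Differential Equations: Theory, Methods and Applications*, Grad. Stud. Math. 112, AMS, Providence, RI, 2010.
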